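\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}
\newtheorem{example}{\sc Example}
\allowdisplaybreaks

\begin{document}
\title{The exact scope of the dual characterization\\ of random utility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider stochastic demand on finitely many linear budgets, with no mass on their intersections. Koida and Shirai (2024) state that a demand system $\pi$ is consistent with a random utility model if and only if $\Xi\pi\geq\mathbf 1$, where $\Xi$ has one row for each subfamily of at least two budgets. With three or more goods this can fail. We determine, for any number of goods, exactly the families of budgets on which it holds. They are those that avoid three explicit configurations, of three, four and five budgets. On these families, the rows for pairs of budgets already suffice. The same families are exactly those on which the maximal weight of rational types is given by Koida and Shirai's formula. On them we also prove an integer version of that formula, which gives the largest number of rational consumers that can be assembled from finite cross-sections of arbitrary sizes.
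\end{abstract}

\section{Introduction}

Kitamura and Stoye (2018) (henceforth, KS) show that demand distributions on finitely many budgets come from a random utility model (RUM) exactly when a finite vector $\pi$ of choice probabilities is a mixture of choice patterns obeying the strong axiom of revealed preference (SARP). Chang, Saito and Zhu (2026) describe the same polytope as the image of a flow polytope on the subsets of budgets. Both descriptions involve auxiliary variables. Koida and Shirai (2024) propose a description by inequalities in $\pi$ alone: in every subfamily of budgets, the probabilities of the undominated choices should add up to at least one. They write this as $\Xi\pi\geq\mathbf 1$, and their main theorem states that it is necessary and sufficient on every family of budgets.

The condition is always necessary, but sufficiency can fail with three goods and three budgets (Example \ref{ex3}).\footnote{If a choice is identified with the set of budgets lying above it, the rows of $\Xi$ become the \emph{cluster inequalities} of Jaakkola, Sontag, Globerson and Meila (2010) for acyclic digraphs. These are known not to describe the convex hull when all parent sets are allowed; see Cussens, J\"arvisalo, Korhonen and Bartlett (2017). The inequality violated in Example \ref{ex3} is a generalized cluster inequality of Cussens (2011), and we claim no novelty for that example. KS remark that the conditions of Kawaguchi (2017) are also insufficient on the same budgets.} This paper replaces the statement by a sharp one. We prove that $\Xi\pi\geq\mathbf 1$ characterizes RUMs if and only if the family of budgets is \emph{untangled}. This means that no three budgets with linearly independent prices share a strictly positive bundle, and that two further configurations, of four and of five budgets, are absent. The property depends only on prices and can be checked in polynomial time. On an untangled family of $J$ budgets, the $J(J-1)/2$ inequalities for pairs can replace all $2^J-J-1$ rows of $\Xi$.

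Our second theorem concerns demand that need not be rationalizable. Suppose that a finite sample of choices is observed on each budget of an untangled family. Then the largest number of SARP-consistent consumers that can be assembled from the samples equals the smallest number of undominated observations in a subfamily. This implies Koida and Shirai's formula for the maximal weight on rational types. On every other family, both formulas fail for some data.

Two earlier results are closest to ours. The inequalities for pairs are those that Hoderlein and Stoye (2014) derive from the weak axiom (WARP), and Hoderlein and Stoye (2015) prove that they suffice with two goods. Families with two goods are untangled, so we recover this result in the present setting and find exactly how far it extends. For a single consumer, Cherchye, Demuynck and De Rock (2018) prove that WARP implies SARP exactly when prices form a \emph{triangular configuration}, which amounts to excluding our three-budget configuration. Theorem \ref{main} answers the corresponding question for a population, and the answer is different. Triangularity is necessary but not sufficient, and even a check of all subfamilies of four budgets is not enough.

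With two goods, one can match consumers across budgets by their rank on the budget line. An untangled family need not have such a one-dimensional structure (Example \ref{exn}). We instead build a population by repeatedly exchanging choices between two consumers, a device that also appears in the appendix of Koida and Shirai (2024). The main step shows that any obstruction to the required exchange, however many budgets it involves, forces a forbidden configuration of at most five. We also use two standard tools: the cycle criterion for balance in signed graphs (Harary, 1953) and the uncrossing of tight sets (as in Lov\'asz, 1976).

Section 2 gives the setting. Section 3.1 states the characterization, Section 3.2 presents examples, and Section 3.3 contains the proof. Section 4 treats the maximal number of rational consumers in the same order. Section 5 concludes. The lemma on two consumers is proved in the Appendix.

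\section{Random demand and its rationalizability}

There are $n\geq2$ goods and $J\geq2$ budgets $B_j=\{y\in\mathbb R^n_+:p_j\cdot y=1\}$, $j\in[J]=\{1,\dots,J\}$, with distinct price vectors $p_j\in\mathbb R^n_{++}$. We often refer to a budget by its index. A bundle $y$ is \emph{below} $k$ if $p_k\cdot y<1$ and \emph{above} $k$ if $p_k\cdot y>1$. A \emph{stochastic demand system} assigns a probability distribution to each $B_j$. It is \emph{rationalizable} if a single distribution of increasing utility functions generates all $J$ distributions by maximization. As in KS and in Koida and Shirai (2024), we assume throughout that intersections of budgets have probability zero.

Remove these intersections from $B_j$, and group the remaining bundles according to the set of budgets that they are below. The groups are the \emph{patches} of $B_j$. Let $I$ be the total number of patches. We identify a stochastic demand system with its vector $\pi\in\mathbb R^I_+$ of patch probabilities.

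A \emph{type} $a\in\{0,1\}^I$ selects one patch from each budget. It reveals $k$ to be preferred to $j$ if its patch on $B_j$ is below $k$. A type obeys WARP if this relation has no cycle of length two. It is \emph{rational} if it obeys SARP, that is, if the relation has no cycle. Let $\mathcal A$ be the set of types and $\mathcal A^*$ the set of rational types.

\setcounter{theorem}{-1}
\begin{theorem}[KS, Theorem 3.1]\label{ks}
A stochastic demand system $\pi$ is rationalizable if and only if it lies in the convex hull of $\mathcal A^*$.
\end{theorem}

For nonempty $U\subseteq[J]$, a patch of $B_j$ is \emph{undominated in $U$} if $j\in U$ and the patch is above every other member of $U$. Let $\xi^U\in\{0,1\}^I$ indicate these patches. We abbreviate $\xi^{\{j\}}$ and $\xi^{\{j,k\}}$ to $\xi^j$ and $\xi^{jk}$; note that $\xi^j$ indicates all patches of $B_j$. The matrix $\Xi$ of Koida and Shirai has the rows $\xi^U$ with $|U|\geq2$.

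A type $a$ obeys WARP exactly when $\xi^{jk}\cdot a\geq1$ for all pairs. It is rational exactly when $\Xi a\geq\mathbf 1$, since a finite relation is acyclic if and only if every nonempty subset has an undominated element (Koida and Shirai, 2024, Lemma 1). Hence, on every family of budgets,
\begin{equation}\label{easy}
\pi\text{ is rationalizable}\ \Longrightarrow\ \Xi\pi\geq\mathbf 1\ \Longrightarrow\ \xi^{jk}\cdot\pi\geq1\text{ for all }j\neq k.
\end{equation}

\section{A sharp characterization}

\subsection{Characterization by forbidden configurations}

We compare budgets along rays. Call $d\in D:=\mathbb R^n_{++}$ a \emph{direction}. Its ray meets $B_j$ at $d/(p_j\cdot d)$. We say that $j$ is \emph{higher} than $k$ at $d$, and write $j\succ k$ at $d$, if $p_j\cdot d<p_k\cdot d$. We write $j\succeq k$ if $j\succ k$ or $j=k$. Define the convex sets
\[
H_{jk}=\{d\in D:p_j\cdot d<p_k\cdot d\},\qquad H_{ijk}=H_{ij}\cap H_{jk},
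\]
which are open, and the \emph{wall} $W_{jk}=\{d\in D:p_j\cdot d=p_k\cdot d\}$.

A direction is \emph{generic} if it lies on no wall. Generic directions are dense. A generic $d$ determines a patch on each $B_j$, denoted by $(j,d)$, and every patch arises in this way. The patch $(j,d)$ is below $k$ exactly when $d\in H_{kj}$.

\begin{definition}\label{def}
Three budgets form a \emph{crossing} if their price vectors are linearly independent and they have a strictly positive bundle in common.

Four distinct budgets $(c,u,s,t)$ form a \emph{fork} if $H_{cu}$, $H_{sc}$ and $H_{tc}$ are nonempty and pairwise disjoint. The fork is \emph{bridged} if
\begin{itemize}
\item[(i)] $H_{suc}\neq\emptyset$, or
\item[(ii)] there is a fifth budget $v$ with $H_{svc}\neq\emptyset$ and $H_{vcu}\neq\emptyset$.
\end{itemize}
A family of budgets is \emph{untangled} if it has no crossing and no bridged fork.
\end{definition}

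In a fork, three separate pieces are cut off from $B_c$: one above $u$, one below $s$ and one below $t$. An untangled family may contain forks, provided that none is bridged.

Three budgets form a crossing exactly when all six rankings of them occur at some direction.\footnote{Let $C$ be the image of $D$ under $d\mapsto((p_i-p_j)\cdot d,(p_k-p_j)\cdot d)$, a convex cone. Each of the two conditions says that $C=\mathbb R^2$. Otherwise $C$ lies in a closed half-plane through the origin, which says that one of the three price vectors is $\geq$ or $\leq$ a convex combination of the other two. Thus the families without crossings are the triangular configurations of Cherchye et al. (2018).} Whether a family is untangled therefore depends only on which sets $H_{ijk}$ are empty. It can be decided by solving $O(J^3)$ linear feasibility problems and inspecting $O(J^5)$ tuples of indices.

\begin{theorem}\label{main}
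For any number of goods and any finite family of budgets, the following statements are equivalent.
\begin{itemize}
\item[(a)] The family is untangled.
\item[(b)] A stochastic demand system $\pi$ is rationalizable if and only if $\xi^{jk}\cdot\pi\geq1$ for all $j\neq k$.
\item[(c)] A stochastic demand system $\pi$ is rationalizable if and only if $\Xi\pi\geq\mathbf 1$.
\end{itemize}
If the family is not untangled, then some $\pi$ with entries in $\{0,\frac12,1\}$ satisfies $\Xi\pi\geq\mathbf 1$ and is not rationalizable.
\end{theorem}

The inequality in (b) says that the probability of choosing below $k$ on $B_j$ and the probability of choosing below $j$ on $B_k$ add up to at most one. The other rows of $\Xi$ can reject additional demand systems. By the theorem, however, they never turn an incomplete test into a complete one.

\begin{corollary}\label{cor}
Statements (b) and (c) hold for a family if and only if they hold for each of its subfamilies of at most five budgets. Five cannot be replaced by four, even with three goods. The statements hold in each of the following cases.
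\begin{itemize}
\item[(1)] The price vectors span a space of dimension at most two.
\item[(2)] Among any three price vectors, one is $\geq$ a convex combination of the other two.
\end{itemize}
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{main} and Definition \ref{def}, and the second from Example \ref{ex5} below. In case (1) there is no crossing. All rankings depend on $d$ through a single ratio $p_i\cdot d/p_j\cdot d$, and each set $H_{kl}$ corresponds to an initial or a final segment of the range of that ratio. No three nonempty sets of this kind are pairwise disjoint, so there is no fork. In case (2), each triple has a member that is never the highest of the three. This excludes crossings. It also excludes forks, because $c$, $s$ and $t$ are the highest of $\{c,s,t\}$ at generic points of $H_{cu}$, $H_{sc}$ and $H_{tc}$, respectively.
\end{proof}

\subsection{Numerical examples}

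The first three examples show the three forbidden configurations with three goods. For simplicity, each consumer spends everything on one good. Since patches are relatively open, continuous distributions would serve equally well. The last example is an untangled family with many goods.

\begin{example}[A crossing]\label{ex3}
Take $p_1=(\frac12,\frac14,\frac14)$, $p_2=(\frac14,\frac12,\frac14)$ and $p_3=(\frac14,\frac14,\frac12)$, the prices of Example 3.2 in KS, and add $\frac18$ to the coordinates $p_{12}$, $p_{23}$ and $p_{31}$ to remove ties on the axes. The rankings on the three axes are then $2\succ3\succ1$, $3\succ1\succ2$ and $1\succ2\succ3$. On $B_j$, put probability $\frac12$ on the axis where $j$ is highest and $\frac12$ on the axis where it is lowest. Then $\xi^{jk}\cdot\pi=1$ for all pairs and $\xi^{\{1,2,3\}}\cdot\pi=\frac32$. A type obeying WARP makes at most one choice that is below both other budgets, whereas $\pi$ requires $\frac32$ such choices on average. So $\pi$ is not rationalizable.

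This also locates the gap in the proof of Koida and Shirai, who compute a Chv\'atal closure without the nonnegativity and adding-up constraints. Let $q_i$ be the total mass of the patches that are above exactly $i$ budgets. The three inequalities for pairs add up to $q_1+2q_2\geq3$. Adding $q_1\geq0$, halving and rounding up gives the cut $q_1+q_2\geq2$, which $\pi$ violates.
\end{example}

\begin{example}[Four budgets]\label{ex4}
Let
\[
p_u=(2,2,2),\quad p_c=(3,1,5),\quad p_s=(1,7,7),\quad p_t=(4,4,4).
\]
We have $p_u\leq p_t$, $p_u\leq\frac12(p_c+p_s)$ and $p_c\leq\frac13(p_s+2p_t)$. Hence there is no crossing, and $H_{cu}$, $H_{sc}$, $H_{tc}$ are pairwise disjoint. The rankings on the axes are
\[
s\succ u\succ c\succ t,\qquad c\succ u\succ t\succ s,\qquad u\succ t\succ c\succ s,
\]
so $(c,u,s,t)$ is a fork satisfying (i). Divide the consumers equally between goods 1 and 2 on $B_u$, between goods 2 and 3 on $B_c$, and between goods 1 and 3 on $B_s$ and on $B_t$. This is an instance of the last construction in Section 3.3. It satisfies $\Xi\pi\geq\mathbf 1$ and is not rationalizable, although WARP and SARP are equivalent on these budgets.
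\end{example}

\begin{example}[Five budgets]\label{ex5}
Let
\[
p_u=(1,3,1),\quad p_v=(3,1,2),\quad p_c=(4,2,4),\quad p_s=(2,4,5),\quad p_t=(6,5,3).
\]
Four pairs are ordered coordinatewise: $p_u\leq p_s$, $p_u\leq p_t$, $p_v\leq p_c$ and $p_v\leq p_t$. Every triple except $\{c,s,t\}$ contains one of these pairs, and $p_c\leq\frac12(p_s+p_t)$. Hence there is no crossing, and $H_{cu}$, $H_{sc}$, $H_{tc}$ are pairwise disjoint. The rankings on the axes are
\[
u\succ s\succ v\succ c\succ t,\qquad v\succ c\succ u\succ s\succ t,\qquad u\succ v\succ t\succ c\succ s,
\]
so $(c,u,s,t)$ is a fork satisfying (ii). The demand of Example \ref{ex4}, with $B_v$ treated like $B_u$, is again a counterexample.

Every subfamily of four budgets is untangled. Indeed, in a fork satisfying (i), every pair except possibly the second and fourth members is ranked both ways. Any four of the present budgets contain at least two pairs that are ranked only one way.
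\end{example}

\begin{example}[Many goods]\label{exn}
Let $J=n\geq4$, $p_{jj}=1$, and $p_{ji}=1-3^{-j}$ for $i\neq j$. For $i<j<k$, every coordinate of $p_k$ strictly exceeds that of $\frac12(p_i+p_j)$. By Corollary \ref{cor}, the inequalities for pairs characterize RUMs at these prices and at all nearby prices. Any two of the budgets intersect. The $n-1$ sets $H_{ni}$, $i<n$, are nonempty and pairwise disjoint, a pattern that cannot occur with two goods.
\end{example}

\subsection{Envelopes of budgets and the proof of Theorem \ref{main}}

We begin with the geometry of families without crossings. No general position assumption is made.

\begin{lemma}\label{basic}
Suppose that there is no crossing, and let $i,j,k$ be distinct.
\begin{itemize}
\item[(a)] If $p_i\cdot d=p_j\cdot d=p_k\cdot d$ for some $d\in D$, then $p_i,p_j,p_k$ lie on a line.
\item[(b)] If $H_{ji}\cap H_{jk}\neq\emptyset$, then $H_{ij}$ and $H_{kj}$ are nested or disjoint.
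\end{itemize}
\end{lemma}

\begin{proof}
(a) A multiple of $d$ lies on all three budgets, so the price vectors satisfy a nontrivial linear relation. Taking the inner product with $d$ shows that its coefficients add up to zero.

(b) Otherwise the image of $D$ under $d\mapsto((p_i-p_j)\cdot d,(p_k-p_j)\cdot d)$ meets all four open quadrants. Being a convex cone, it is then $\mathbb R^2$. So it contains the origin, and $p_i-p_j$ and $p_k-p_j$ are linearly independent. This contradicts (a).
\end{proof}

For $j\in U$, let $R_j(U)=\bigcap_{k\in U\setminus\{j\}}H_{jk}$ be the region in which $j$ is the highest member of $U$, with $R_j(\{j\})=D$. Call $j$ \emph{exposed in $U$} if this region is nonempty.

\begin{lemma}\label{tree}
Suppose that there is no crossing. For each nonempty $U$ there is a tree $T(U)$ on the budgets exposed in $U$ with the following properties. For an exposed $j$, call the sets $H_{kj}$, where $k$ is a neighbor of $j$, the \emph{sides of $j$ in $U$}.
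\begin{itemize}
\item[(a)] The sides of $j$ are pairwise disjoint. Every nonempty $H_{ij}$ with $i\in U\setminus\{j\}$ is contained in one of them.
\item[(b)] The side $H_{kj}$ contains $R_i(U)$, and hence $H_{ij}$, for every $i$ in the component of $T(U)-j$ that contains $k$.
\item[(c)] If $w\in\mathbb R^I$ satisfies $\xi^j\cdot w=m$ for all $j\in U$, then
\begin{equation}\label{identity}
\xi^U\cdot w-m=\sum_{jk\text{ edge of }T(U)}(\xi^{jk}\cdot w-m).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi(d)=\min_{j\in U}p_j\cdot d$. An exposed budget attains this minimum at each generic $d$, and hence, by continuity, at each $d\in D$. Join two exposed budgets $j,k$ by an edge if both attain it at the same point. The resulting graph is connected because $D$ is connected.

If $jk$ is an edge, then $j$ and $k$ attain the minimum on all of $W_{jk}$. Indeed, for any third budget $i$, Lemma \ref{basic}(a) shows that $(p_i-p_j)\cdot d$ vanishes either everywhere or nowhere on the convex set $W_{jk}$. The walls of distinct edges are disjoint. Otherwise three exposed budgets would tie, their price vectors would lie on a line, and the middle one could not be exposed.

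At a point on none of these walls, exactly one exposed $j$ attains the minimum. Then $\phi(d)=p_j\cdot d$ on a neighborhood. A budget tied with $j$ at the point would be higher than $j$ somewhere in that neighborhood, so the point lies in $R_j(U)$. Thus the regions and the walls of the edges partition $D$, and the wall of an edge $jk$ borders exactly $R_j(U)$ and $R_k(U)$.

Fix an edge $jk$. Every region, and the wall of every other edge, is convex and misses $W_{jk}$, so it lies in $H_{jk}$ or in $H_{kj}$. Therefore $jk$ is the only edge between the regions in $H_{jk}$ and those in $H_{kj}$. It follows that the graph is a tree, and that $H_{kj}$ is the union of the regions and walls of the component of $T(U)-j$ containing $k$. The sides of $j$ are consequently disjoint open sets with union $\{d:\phi(d)<p_j\cdot d\}$. Each $H_{ij}$ is a connected subset of this union. This proves (a) and (b).

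By (a), for exposed $j$ and generic $d$, the entry of $\xi^U$ at $(j,d)$ is one minus the number of sides of $j$ containing $d$. Hence
\[
\xi^U=\sum_{jk\text{ edge}}\xi^{jk}-\sum_{j\text{ exposed}}(\deg j-1)\,\xi^j .
\]
In a tree with $e$ edges, $\sum_j(\deg j-1)=e-1$. This gives (c).
\end{proof}

By (\ref{identity}), if there is no crossing, then the inequalities for pairs imply $\Xi\pi\geq\mathbf 1$. In particular, every type obeying WARP is then rational, as Cherchye et al. (2018) showed.

An \emph{observation} on budget $j$ is a generic direction $d$, regarded as a choice of the patch $(j,d)$. Repeated observations are allowed. If $w\in\mathbb Z^I_+$ counts the observations in each patch, then $\xi^U\cdot w$ is the number of observations undominated in $U$. A \emph{type on $U$} is given by one observation $a_j$ on each $j\in U$. The next lemma is the main step, and its proof is in the Appendix.

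\begin{lemma}\label{two}
Let $U$ be a nonempty subfamily of an untangled family. Suppose that each budget in $U$ carries two observations, and that $\xi^{jk}\cdot w\geq2$ for all distinct $j,k\in U$. Then the observations can be divided into two types on $U$ that obey WARP.
\end{lemma}

\begin{proposition}\label{many}
The same holds with any positive integer $m$ in place of two: if each budget in $U$ carries $m$ observations and $\xi^{jk}\cdot w\geq m$ for all distinct $j,k\in U$, then the observations can be divided into $m$ types on $U$ that obey WARP.
\end{proposition}

\begin{proof}
Let $n_{jk}$ be the number of observations on $j$ that are below $k$. The hypothesis says that $n_{jk}+n_{kj}\leq m$. We use induction on $|U|$, the case $|U|=1$ being trivial. Fix a budget $j$ exposed in $U$, and use a second induction on $\sum_{k\in U\setminus\{j\}}n_{jk}$. If this sum is zero, divide the observations on $U\setminus\{j\}$ and distribute those on $j$ arbitrarily.

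Otherwise, take an observation $d$ on $j$ that is dominated in $U$, and move it along a segment to a point of $R_j(U)$. The segment leaves each $H_{kj}$, $k\in U\setminus\{j\}$, that contains $d$, and it enters none. Let $K$ be the set of those $k$ for which it leaves $H_{kj}$ earliest. Near the segment, just after this moment, there is a generic $d'$ that is below the same members of $U$ as $d$, except for those in $K$.

By Lemma \ref{basic}(a), the vectors $p_k-p_j$, $k\in K$, are parallel. They are positive multiples of each other, since all have a negative inner product with $d$. Let $p_h-p_j$ be the shortest, and put $G=H_{hj}$. Then $H_{kj}=G$ for $k\in K$, and $H_{kh}=G$ for $k\in K\setminus\{h\}$. Thus any type $a$ that obeys WARP on $K$ satisfies
\begin{equation}\label{chain}
a_h\in G\ \Longrightarrow\ a_k\in G\text{ for all }k\in K.
\end{equation}

Replacing $d$ by $d'$ preserves the hypothesis and lowers the sum. Divide the modified observations into $m$ types obeying WARP, then put $d$ back in place of $d'$. Call the affected type $a$. It can violate WARP only on pairs $\{j,k\}$ with $k\in K$ and $a_k\notin G$. If $a_h\in G$, we are done by (\ref{chain}).

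If $a_h\notin G$, then $a$ contributes two to $n_{jh}+n_{hj}\leq m$, so another type $b$ contributes zero. This means that $b_j\notin G$ and $b_h\in G$. By (\ref{chain}), $b$ contributes zero to $n_{jk}+n_{kj}$ for every $k\in K$. On any other pair, $a$ and $b$ each contribute at most one. So the observations of $a$ and $b$ satisfy the hypothesis of Lemma \ref{two}, and they can be divided into two types obeying WARP.
\end{proof}

\subsubsection*{Proof of Theorem \ref{main}}

Assume (a). The stochastic demand systems satisfying the inequalities for pairs form a polytope whose vertices lie in $\mathbb Q^I$. For a vertex $\pi$, choose a positive integer $m$ such that $w=m\pi$ is integral. By Proposition \ref{many}, $\pi$ is an average of $m$ types obeying WARP, and these are rational by (\ref{identity}). Theorem \ref{ks} and (\ref{easy}) now give (b). By (\ref{easy}), (b) implies (c).

It remains to construct, on any family that is not untangled, a demand system as in the last sentence of the theorem. It has to be defined on all $J$ budgets.

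\medskip\noindent\emph{(Case 1: there is a crossing.)} Let $\Pi$ be the affine plane through its three price vectors, and let $K=\{k:p_k\in\Pi\}$. The vectors $d$ for which $p\cdot d$ is constant over $p\in\Pi$ form a linear subspace $E$ that meets $D$. For $k\notin K$ and $p\in\Pi$, the vector $p_k-p$ is not orthogonal to $E$. So we can choose $d^*\in E\cap D$ at which no budget outside $K$ ties with those in $K$. Let $O\subseteq D$ be an open ball around $d^*$ on which every budget outside $K$ compares with every member of $K$ as it does at $d^*$.

Suppose that $k\in K'\subseteq K$ and that $p_k$ is an extreme point of the convex hull of $\{p_i:i\in K'\}$. Then some vector $z$ satisfies $p_k\cdot z<p_i\cdot z$ for all other $i\in K'$. Near $d^*\pm\varepsilon z$ we find generic directions in $O$ at which $k$ is the highest, respectively the lowest, member of $K'$.

Delete budgets from $K$ one at a time until three remain. At each step, delete one whose price vector is extreme among those present, in such a way that the remaining price vectors do not lie on a line. This is possible, because a noncollinear set of at least four points has at least three extreme points, and at most one point whose deletion leaves a collinear set. Define $\pi$ by generic directions in $O$ as follows.
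\begin{itemize}
\item A deleted budget puts probability one on a direction at which it is the highest of the members of $K$ present at its deletion.
\item Each of the last three puts probability $\frac12$ on a direction at which it is the highest of the three, and $\frac12$ on one at which it is the lowest.
\item All budgets outside $K$ put probability one on a common direction $d^0$.
\end{itemize}
A type obeying WARP selects at most one of the three ``lowest'' patches. Their probabilities add up to $\frac32$, so $\pi$ is not rationalizable.

Now fix a nonempty $U$. If its highest member at $d^0$ is outside $K$, that member contributes one to $\xi^U\cdot\pi$. Otherwise, all members of $U\setminus K$ are lower than all members of $K$ throughout $O$, so $\xi^U\cdot\pi\geq\xi^{U\cap K}\cdot\pi$. If $U\cap K$ contains a deleted budget, the earliest deleted one contributes one. If it does not, then $\xi^{U\cap K}\cdot\pi$ is $1$, $1$ or $\frac32$ according as $|U\cap K|$ is $1$, $2$ or $3$. Hence $\Xi\pi\geq\mathbf 1$.

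\medskip\noindent\emph{(Case 2: there is no crossing, but there is a bridged fork $(c,u,s,t)$.)} If (i) holds, put $v=u$. Otherwise take $v$ from (ii). We first find generic directions with the following rankings:
\begin{equation}\label{three}
\begin{array}{ll}
\text{at }d^1: & s\succ v\succ c\succ t,\quad u\succeq v;\\
\text{at }d^2: & c\succ u\succ s,\quad u\succ t,\quad v\succeq u;\\
\text{at }d^3: & t\succ c\succ s,\quad u\succ c,\quad v\succ s.
\end{array}
\end{equation}

Let $d^1$ be a generic point of $H_{svc}$. It lies in $H_{sc}$, so $c\succ t$ and $u\succ c$ there. If $v\neq u$, then (i) fails, so $u\succ s\succ v$.

Next, on $W_{cu}$ the budget $c$ is strictly higher than $s$. The weak inequality holds because $H_{sc}$ is open and misses $H_{cu}$. A tie would give $H_{sc}=H_{cu}$ or $H_{sc}=H_{uc}$ by Lemma \ref{basic}(a). Both are impossible in a fork, the second because $H_{tc}\subseteq H_{uc}$. In the same way, $c$ is strictly higher than $t$ on $W_{cu}$. If $v=u$, let $d^2$ be a generic point of $H_{cu}$ close to a point of $W_{cu}$. If $v\neq u$, the segment from a point of $H_{vcu}$ to $d^1$ lies in $H_{vc}$ and meets $W_{cu}$. Let $d^2$ be a generic point of $H_{cu}$ close to the meeting point.

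Finally, let $d^3$ be a generic point of $H_{tc}$. Then $t\succ c\succ s$ and $u\succ c$ there, and it remains to check $v\succ s$ when $v\neq u$. Since $d^1\in H_{sv}\cap H_{sc}$ and $d^2\in H_{vs}\cap H_{cs}$, the sets $H_{vs}$ and $H_{cs}$ are nested by Lemma \ref{basic}(b). The segment from $d^2$ to $d^1$ lies in $H_{vc}$ and meets $W_{cs}$, necessarily at a point of $H_{vs}\setminus H_{cs}$. Therefore $d^3\in H_{cs}\subseteq H_{vs}$. This proves (\ref{three}).

Partition the budgets into
\[
X_2=\{k:u\succ k\text{ at }d^2\},\qquad X_1=\{k\notin X_2:c\succeq k\text{ at }d^1\},
\]
and the set $X_3$ of all others. Let each budget in $X_i$ put probability $\frac12$ on each of the two directions other than $d^i$.

A direction used by both $j$ and $k$ contributes $\frac12$ to $\xi^{jk}\cdot\pi$. Budgets in the same class share two directions, and budgets in different classes share one. If $j\in X_2$ and $k\notin X_2$, then $k$ also uses $d^2$, at which $k\succ j$. If $j\in X_1$ and $k\in X_3$, then $k$ also uses $d^1$, at which $k\succ j$. Thus $\xi^{jk}\cdot\pi\geq1$ for all pairs, and $\Xi\pi\geq\mathbf 1$ by (\ref{identity}).

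By (\ref{three}), we have $c\in X_1$, $s,t\in X_2$ and $u,v\in X_3$. So each of the five patches
\begin{equation}\label{five}
(u,d^2),\quad(c,d^3),\quad(t,d^1),\quad(s,d^3),\quad(v,d^1)
\end{equation}
has probability at least $\frac12$. Again by (\ref{three}), selecting two consecutive patches in this list violates WARP. The same is true of the last and the first if $v\neq u$. If $v=u$, those two are different patches of one budget. Hence a rational type selects at most two of the five patches. Their probabilities add up to at least $\frac52$, so $\pi$ is not rationalizable. \qed

\section{Integer duality and its implication}

\subsection{The maximal number of rational consumers}

Let $w\in\mathbb Z^I_+$ count the choices in finite cross-sections, one for each budget. The cross-sections may have different sizes. Let $\nu(w)$ be the largest $m$ for which there are rational types $a^1,\dots,a^m$, not necessarily distinct, with $a^1+\dots+a^m\leq w$. Thus $\nu(w)$ is the number of rational consumers that can be assembled when each observation is used at most once. Each such consumer needs an undominated observation in every subfamily, so $\nu(w)\leq\xi^U\cdot w$ for all nonempty $U$. On an untangled family, the best of these bounds is attained.

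\begin{theorem}\label{dual}
If the family of budgets is untangled, then
\begin{equation}\label{integer}
\nu(w)=\min_{\emptyset\neq U\subseteq[J]}\xi^U\cdot w
\end{equation}
for every $w\in\mathbb Z^I_+$, and
\begin{equation}\label{weight}
\max\Big\{\sum_{a\in\mathcal A^*}\tau_a:\ \tau\geq0,\ \sum_{a\in\mathcal A}\tau_aa=\pi\Big\}=\min_{\emptyset\neq U\subseteq[J]}\xi^U\cdot\pi
\end{equation}
for every stochastic demand system $\pi$. If the family is not untangled, then (\ref{integer}) fails for some $w$ and (\ref{weight}) fails for some $\pi$.
\end{theorem}

Formula (\ref{weight}) is the one stated for all families in Theorem 2 of Koida and Shirai (2024). The singletons $U$, for which $\xi^U\cdot\pi=1$, take the place of their additional row.

\subsection{A numerical example}

Pairs suffice to test rationalizability on an untangled family. As Koida and Shirai observed with two goods, larger subfamilies still matter for measuring its failure.

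\begin{example}
Let $p_1=(1,4)$, $p_2=(2,2)$ and $p_3=(4,1)$. Number the three patches of each budget in increasing order of $y_2/y_1$, and let $w=(1,3,0;\,2,1,2;\,0,3,1)$. The sample sizes are $4$, $5$ and $4$. The pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ give the bounds $4$, $4$ and $7$, while $\xi^{\{1,2,3\}}\cdot w=3$. Hence $\nu(w)=3$. It is attained by the types with patch numbers $(1,1,2)$, $(2,2,2)$ and $(2,3,3)$.
\end{example}

\subsection{The proof of Theorem \ref{dual}}

We discard observations until Proposition \ref{many} applies. The following uncrossing lemma is used to find one that can be spared.

\begin{lemma}\label{uncross}
Suppose that there is no crossing, that $j\in U\cap V$, and that $R_j(U)\cap R_j(V)\neq\emptyset$. Then there are subfamilies $U'$ and $V'$ containing $j$ such that
\[
\xi^{U'}+\xi^{V'}=\xi^U+\xi^V\qquad\text{and}\qquad R_j(U')\supseteq R_j(U)\cup R_j(V).
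\]
\end{lemma}

\begin{proof}
A budget $k\neq j$ with $H_{kj}=\emptyset$ is lower than $j$ everywhere. We may drop all such budgets without changing the vectors or regions in the statement. For $K\not\ni j$, write $H(K)=\bigcup_{k\in K}H_{kj}$. If $H(K_1),\dots,H(K_q)$ are pairwise disjoint, then so are $K_1,\dots,K_q$, and
\begin{equation}\label{blocks}
\xi^{\{j\}\cup K_1\cup\dots\cup K_q}=\xi^j+\sum_{i=1}^q\big(\xi^{\{j\}\cup K_i}-\xi^j\big).
\end{equation}
Indeed, at a patch $(j,d)$, both expressions equal one minus the number of sets $H(K_i)$ containing $d$. If $k\in K_i$ and $(k,d)$ is above $j$, then $d\in H(K_i)$. So $j$, and hence $k$, is higher at $d$ than all members of the other sets $K_{i'}$. The two expressions therefore agree on $B_k$ as well.

Group the members $k$ of $U\setminus\{j\}$ into \emph{$U$-blocks} according to the side of $j$ in $U$ that contains $H_{kj}$. For each block $K$, the set $H(K)$ is that side. Define $V$-blocks in the same way. By Lemma \ref{basic}(b), a side in $U$ and a side in $V$ are nested or disjoint.

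Call a $U$-block \emph{inner} if its side is contained in a side in $V$. Call a $V$-block inner if its side is properly contained in a side in $U$. All other blocks are \emph{outer}. If the sides of a $U$-block and a $V$-block meet, then exactly one of the two blocks is inner. So the inner blocks have pairwise disjoint sides, and so do the outer blocks.

Let $U'$ consist of $j$ and the inner blocks, and let $V'$ consist of $j$ and the outer blocks. Applying (\ref{blocks}) to $U,V,U',V'$ gives the equality. The side of an inner block lies both in a side in $U$ and in a side in $V$, so it misses the open set $R_j(U)\cup R_j(V)$. This gives the inclusion.
\end{proof}

\subsubsection*{Proof of Theorem \ref{dual}}

Let the family be untangled, and suppose that $\xi^U\cdot w\geq m\geq1$ for all nonempty $U$. We show that $m$ rational types can be formed from disjoint sets of observations. We use induction on the number of budgets, the case of one budget being trivial, and then on the number of observations. If every budget has exactly $m$ observations, apply Proposition \ref{many} and (\ref{identity}).

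Otherwise, fix $j$ with $\xi^j\cdot w>m$. Call $U\ni j$ \emph{tight} if $\xi^U\cdot w=m$. If some observation on $j$ lies in no $R_j(U)$ with $U$ tight, we can delete it and apply the induction hypothesis. Suppose, for a contradiction, that there is no such observation.

Let $R_j(U_1),\dots,R_j(U_q)$ be the distinct maximal sets among the nonempty $R_j(U)$ with $U$ tight, where each $U_i$ is tight. They contain all observations on $j$. They are also pairwise disjoint. Indeed, if two of them met, the subfamilies given by Lemma \ref{uncross} would satisfy $\xi^{U'}\cdot w+\xi^{V'}\cdot w=2m$. Both would be tight, contradicting maximality.

By induction, the observations on $[J]\setminus\{j\}$ contain $m$ disjoint rational types. Each such type $a$ extends to a rational type on $[J]$ by some choice on $B_j$, not necessarily an observed one. To see this, list the budgets other than $j$ so that each $a_k$ is above all later budgets. Let $k$ be the first for which $a_k$ is below $j$. Give $j$ the direction $a_k$ and insert it just before $k$. If there is no such $k$, put $j$ last with any generic direction. In the new list, each choice is again above all later budgets.

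Each extended type has an undominated choice in every $U_i$, and its choice on $B_j$ is undominated in at most one $U_i$. So the observations on budgets other than $j$ contribute at least $(q-1)m$ to $\sum_i\xi^{U_i}\cdot w$. Those on $j$ contribute $\xi^j\cdot w$. Hence
\[
qm=\sum_{i=1}^q\xi^{U_i}\cdot w\geq(q-1)m+\xi^j\cdot w>qm,
\]
a contradiction. This proves (\ref{integer}).

In (\ref{weight}), the inequality $\leq$ holds because $\xi^U\cdot a\geq1$ on $\mathcal A^*$ and $\xi^U\geq0$. Let $\mu\leq1$ be the right-hand side. If $\pi\in\mathbb Q^I$, apply (\ref{integer}) to an integral multiple of $\pi$. We obtain weights on $\mathcal A^*$ with sum $\mu$ and $\sum_{a\in\mathcal A^*}\tau_aa\leq\pi$. The remainder has mass $1-\mu$ on each budget, so it is a nonnegative combination of types. This proves (\ref{weight}) for $\pi\in\mathbb Q^I$. For general $\pi$, approximate by such demand systems and take a convergent subsequence of the weights.

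If the family is not untangled, take $\pi$ from the last sentence of Theorem \ref{main}. Then (\ref{weight}) fails at $\pi$, and (\ref{integer}) fails at $w=2\pi$. \qed

\section{Conclusion}

The inequalities of Koida and Shirai are necessary on every family of budgets, so a violation always rejects the RUM. We have shown that they form a complete test exactly on untangled families. On these families, pairs of budgets decide rationalizability, and the full list of subfamilies determines both the maximal share and the maximal number of rational consumers.

With three or more goods the condition is restrictive, since a single crossing violates it. For families that are not untangled, the proof supplies additional valid inequalities, such as the bound of two on the total probability of the patches in (\ref{five}). It does not supply a complete list. A natural next case is that of triangular configurations with bridged forks, where individual rationality is decided by pairs of budgets and the rationality of a population is not.

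\section*{Appendix}
\subsection*{Proof of Lemma \ref{two}}

Throughout the Appendix, the family is untangled. We first show that the trees of Lemma \ref{tree} are paths and that they can be oriented compatibly. When $T(U)$ is a path oriented from left to right, write $S^-_j(U)$ and $S^+_j(U)$ for the sides of $j$ given by its left and right neighbors. If a neighbor is missing, the corresponding set is empty.

\begin{lemma}\label{path}
(a) Each $T(U)$ is a path. For distinct exposed $i,j,k$, the budget $j$ lies between $i$ and $k$ if and only if $H_{ij}\cap H_{kj}=\emptyset$.

(b) Let $T(U)$ be oriented, and let $V\subseteq U$ contain at least two budgets exposed in $U$. Then $T(V)$ can be oriented so that $S^-_j(V)\subseteq S^-_j(U)$ and $S^+_j(V)\subseteq S^+_j(U)$ for every $j\in V$ exposed in $U$.
\end{lemma}

\begin{proof}
(a) In any of the trees, if $j$ lies between $i$ and $k$, then $H_{ij}$ and $H_{kj}$ lie in different sides of $j$ and are disjoint.

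Suppose that some $u$ has three neighbors in $T(U)$. They are exposed in the triple that they form. Name them $s,c,t$, so that $c$ is in the middle of the tree of that triple. Then $H_{sc}$ and $H_{tc}$ are nonempty and disjoint. The sides $H_{su}$, $H_{cu}$, $H_{tu}$ of $u$ are nonempty and pairwise disjoint. On $H_{cu}$ we therefore have $p_c\cdot d<p_u\cdot d\leq\min\{p_s\cdot d,p_t\cdot d\}$, so $(c,u,s,t)$ is a fork. A generic point of $H_{su}$ lies in $H_{suc}$, so the fork is bridged, a contradiction. Hence $T(U)$ is a path.

If $j$ is not between $i$ and $k$, we may assume that $k$ is between $i$ and $j$. Then $H_{ik}\cap H_{jk}=\emptyset$, so a generic point of $R_i(U)$ lies in $H_{ij}\cap H_{kj}$.

(b) The members of $V$ exposed in $U$ are also exposed in $V$. By (a), they appear in the same order on both paths, up to reversal. Orient $T(V)$ so that the orders agree. Let $c$ be one of these budgets and $s$ another. By symmetry, assume that $s$ is to the right of $c$.

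By Lemma \ref{tree}(a), each side of $c$ in $V$ lies in one side of $c$ in $U$. Both $S^+_c(V)$ and $S^+_c(U)$ contain the nonempty set $H_{sc}$. Hence $S^+_c(V)\subseteq S^+_c(U)=H_{uc}$, where $u$ is the right neighbor of $c$ in $T(U)$. If $S^-_c(V)\not\subseteq S^-_c(U)$, then $S^-_c(V)=H_{tc}$ for some $t$, and this set also lies in $H_{uc}$. Now $H_{sc}$ and $H_{tc}$ are disjoint nonempty subsets of $H_{uc}$. So $u\notin\{s,t\}$, and since $H_{cu}\supseteq R_c(U)$, the budgets $(c,u,s,t)$ form a fork. It is bridged because $R_s(U)\subseteq H_{suc}$, a contradiction.
\end{proof}

We now prove Lemma \ref{two}. For any pair $j,k$, at most two of their four observations are below the other budget of the pair. Say that $j$ and $k$ are \emph{linked} if each has an observation below the other. Each then has exactly one such observation.

A \emph{split} of a subfamily labels the two observations on each of its budgets $j$ as $a_j$ and $b_j$. It \emph{respects} a link if the two observations defining that link have different labels. Both $a$ and $b$ obey WARP exactly when all links in the subfamily are respected. We then call the split \emph{valid}.

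Given an orientation of $T(U)$, an observation on an exposed $j$ has \emph{position} $-1$, $0$ or $+1$ in $U$ according as it lies in $S^-_j(U)$, $R_j(U)$ or $S^+_j(U)$. A split of $U$ is \emph{sorted} if, for some orientation, the position of $a_j$ is at most that of $b_j$ for every exposed $j$. Exchanging $a$ and $b$ on all budgets corresponds to reversing the orientation, so the orientation may be prescribed.

We prove the stronger claim that every nonempty $U$ satisfying the hypothesis of Lemma \ref{two} has a valid sorted split. Let $U$ be a counterexample that is minimal under inclusion, and orient $T(U)$.

\medskip\noindent\emph{(Step 1: the links form a cycle.)} Call an exposed budget \emph{pinned} if its two observations have different positions in $U$. Sorting prescribes the labels on the pinned budgets and imposes nothing else. Form a graph on $U\cup\{*\}$ whose edges are the links and one edge from $*$ to each pinned budget. Encode the two labelings of budget $j$ by $x_j\in\mathbb Z/2\mathbb Z$, and put $x_*=0$. Each edge prescribes the sum of the variables at its ends. This system has no solution, so some cycle is \emph{inconsistent}: its prescribed sums add up to one. Let $Z$ be a shortest inconsistent cycle. It has no chord, because a chord would divide it into two shorter cycles, one of them inconsistent. We need two facts.

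\begin{itemize}
\item[(A)] \emph{The prescribed labels respect any link between two pinned budgets.} Let $j$ be to the left of $k$. The observation on $j$ that is below $k$ has position $+1$, so it is $b_j$. The observation on $k$ that is below $j$ has position $-1$, so it is $a_k$.

\item[(B)] \emph{If a path of links joins two distinct pinned budgets and its vertex set $V$ is not all of $U$, then some valid split of $V$ has the prescribed labels at both ends.} Orient $T(V)$ as in Lemma \ref{path}(b). By minimality, $V$ has a valid split sorted for this orientation. An end $j$ of the path has a link in $V$, so one of its observations has nonzero position in $V$. Hence $a_j\in S^-_j(V)$ or $b_j\in S^+_j(V)$. The same then holds with $U$ in place of $V$, so $j$ has the prescribed labels.
\end{itemize}

The cycle $Z$ contains all of $U$. This follows from (B) if $*\in Z$, and from the minimality of $U$ if $*\notin Z$. So every budget has a link, and hence at most one observation undominated in $U$. A budget that has one is pinned.

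There are at most two pinned budgets. If $*\in Z$, this is because $Z$ has no chord. If $*\notin Z$, three or more pinned budgets would cut $Z$ into paths to each of which (B) applies, and $Z$ would be consistent.

By (\ref{identity}) with $m=2$, at least two observations are undominated in $U$. So there are exactly two, and they lie on the only two pinned budgets, which we call $\ell$ and $r$. By (\ref{identity}) again, $\xi^{jk}\cdot w=2$ on every edge of $T(U)$. The dominated observation on $\ell$ lies in a side $H_{k\ell}$, and the other one does not. Since $\xi^{\ell k}\cdot w=2$, exactly one observation on $k$ lies in $H_{\ell k}$, which is a side of $k$. Thus $k$ is pinned and linked to $\ell$, and so $k=r$.

If $*\in Z$, the absence of chords would make $Z$ the triangle on $*,\ell,r$, contrary to (A). Therefore the links in $U$ are exactly the edges of the inconsistent cycle $Z$, and $\ell r$ is one of them.

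\medskip\noindent\emph{(Step 2: removing $\ell$ or $r$.)} Take a split that respects all links except $\ell r$. It does not respect $\ell r$, so the dominated observations on $\ell$ and $r$ have the same label, say $b$. Thus $a_\ell$ and $a_r$ are the only observations undominated in $U$.

Put $V=U\setminus\{\ell,r\}$, $V_\ell=V\cup\{\ell\}$ and $V_r=V\cup\{r\}$. On each of these nonempty sets the links form a path. Our split is therefore the only valid one there, up to exchanging $a$ and $b$. By minimality it is sorted on each of them. Orient $T(V)$, $T(V_\ell)$ and $T(V_r)$ accordingly.

In $V_\ell$, the observation $a_\ell$ has position $0$. Since $\ell$ has a link to a member of $V$, the observation $b_\ell$ has position $+1$. Let $c$ be the first budget to the right of $\ell$ in $T(V_\ell)$ for which $b_c$ does not have position $+1$. It exists because the last budget has no right side. Its left neighbor $z$ satisfies $b_z\in H_{cz}$, so WARP gives $b_c\notin H_{zc}$. Thus $b_c$ is undominated in $V_\ell$. Since it is dominated in $U$,
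\begin{equation}\label{bc}
b_c\text{ is below }r\text{ and below no other member of }U.
\end{equation}
Since $c$ has a link in $V_\ell$, sorting gives $a_c\in S^-_c(V_\ell)=H_{zc}$.

In the same way, $b_r$ has position $+1$ in $V_r$, and there is a budget $g$ to the right of $r$ in $T(V_r)$ such that
\begin{equation}\label{bg}
b_g\text{ is below }\ell\text{ and below no other member of }U.
\end{equation}
By (\ref{bc}) and (\ref{bg}), $c$ and $g$ are distinct and exposed in $V$. In particular, $|U|\geq4$. The construction is symmetric in $(\ell,c)$ and $(r,g)$, so we may assume that $c$ is to the left of $g$ in $T(V)$.

\medskip\noindent\emph{(Step 3: a bridged fork.)} The budget $c$ has a link in $V$, and $b_c$ has position $0$ in $V$. Hence $a_c\in S^-_c(V)=H_{tc}$, where $t$ is the left neighbor of $c$ in $T(V)$.

Each side of $c$ in $V$ lies in one side of $c$ in $V_\ell$. We claim that both lie in $S^-_c(V_\ell)=H_{zc}$. The left one shares the point $a_c$ with $H_{zc}$. The right one contains $H_{gc}$, and hence $b_g$, while (\ref{bg}) gives $b_g\in R_\ell(V_\ell)\subseteq H_{zc}$. This proves the claim. If $z$ were in $V$, then $H_{zc}$ would lie in a single side of $c$ in $V$, which is impossible. So $z=\ell$, and
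\begin{equation}\label{sides}
S^-_c(V)\cup S^+_c(V)\subseteq H_{\ell c}.
\end{equation}

Since $b_\ell\in H_{c\ell}$ and $a_c\in H_{\ell c}$, the budgets $c$ and $\ell$ are linked. The links form a cycle of length at least four, so $c$ and $r$ are not linked. As $b_c$ is below $r$, the observation $b_r$ must be above $c$. Let $s$ be the right neighbor of $r$ in $T(V_r)$. Then $b_r$ is below $s$, so $s\neq c$. Together with (\ref{bc}), this gives
\begin{equation}\label{bridge}
b_r\in H_{src}\qquad\text{and}\qquad b_c\in H_{rc\ell}.
\end{equation}

Finally, we show that $s$, which is exposed in $V$, is to the right of $c$ in $T(V)$. This is clear if $s=g$. Otherwise $s$ lies strictly between $r$ and $g$ in $T(V_r)$, so $H_{gs}\subseteq S^+_s(V_r)$. By (\ref{bc}), the point $b_c$ lies both in $H_{cs}$ and in $R_r(V_r)\subseteq S^-_s(V_r)$, so $H_{cs}\subseteq S^-_s(V_r)$. Thus $H_{cs}\cap H_{gs}=\emptyset$, and Lemma \ref{path}(a) places $s$ between $c$ and $g$ in $T(V)$.

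It follows that $H_{sc}\subseteq S^+_c(V)$. By (\ref{sides}), $H_{sc}$ and $H_{tc}$ are disjoint nonempty subsets of $H_{\ell c}$, and $H_{c\ell}$ contains $b_c$. Hence $(c,\ell,s,t)$ is a fork. By (\ref{bridge}), it satisfies condition (ii) of Definition \ref{def} with $v=r$. This contradicts the assumption that the family is untangled. \qed

\end{document}
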